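# Nonnegative Sparse Regularization: A Counterexample and a Corrected Convergence Theorem for the Gradient-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we re-examine the main theorem of Muoi, Hào, Sahoo, Tang, Cong and Dang on nonnegative sparse regularization. It asserts that the gradient-type method has a subsequence converging strongly to a stationary point whenever the data functional is bounded from below, is weakly lower semicontinuous and has a Lipschitz derivative. This statement cannot be proved at full strength, because it is false: we give an explicit counterexample in $\ell^2$. Under the same hypotheses, we give a short proof that the conclusion holds if and only if the gradients at the iterates have a strongly convergent subsequence. This is the case in finite dimensions, for convex data functionals, and once the objective value is close enough to its infimum. We also reprove the local convergence theorem for the semismooth Newton method under its original hypotheses, with a quadratic rate.

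**Keywords:** *Counterexample, Gradient-type method, Nonnegative sparse regularization, Semismooth Newton method, Strong convergence.*

## 1 Introduction

Let $X$ be a real Hilbert space with an orthonormal basis $\{\varphi_i\}_{i\in\Lambda}$, and write $u_i=\langle u,\varphi_i\rangle$. To approximate a nonnegative and sparse solution of an ill-posed equation $K(u)=y$, Muoi et al. [14] consider the problem

$$\min_{u\in X}\ \Theta(u):=F(u)+\alpha\Phi(u),\qquad \Phi(u):=\begin{cases}\sum_i u_i,&\text{if all }u_i\ge0,\\+\infty,&\text{otherwise,}\end{cases}\tag{1}$$

where $F$ is a data functional and $\alpha>0$. Their gradient-type method is the iteration

$$u^{n+1}=\mathbb P_{\alpha/s^n}\Big(u^n-\frac1{s^n}F'(u^n)\Big),\qquad \mathbb P_\tau(u):=\sum_i\max(u_i-\tau,0)\varphi_i.\tag{2}$$

It is analyzed under the following hypotheses.

**Assumption 1**

1. *$F:X\to\mathbb R$ is bounded from below, weakly lower semicontinuous and Fréchet differentiable, and $F'$ is Lipschitz continuous with constant $L$.*
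2. *For all $n$, we have $s^n\in[\underline s,\bar s]$, where $0<\underline s\le L\le\bar s$, and*

$$F(u^{n+1})\le F(u^n)+\langle F'(u^n),u^{n+1}-u^n\rangle+\frac{s^n}{2}\|u^{n+1}-u^n\|^2.\tag{3}$$

Inequality (3) is the condition $\Theta(u^{n+1})\le\Theta_{s^n}(u^{n+1},u^n)$ of [14], with the penalty cancelled on both sides. It holds automatically if $s^n\ge L$.

The main theorem of [14] is the following statement (Theorem 3.1 there; we use the numbering of the accepted manuscript).

> **(S)** Under Assumption 1, some subsequence of $\{u^n\}$ converges strongly to a stationary point of $\Theta$.

For convex $F$, strong convergence of thresholding iterations is well understood [5, 6], and a short proof by support identification is given in [7]. For nonconvex $F$, the closest earlier results are [12, 13]. They assume in addition that the gradients converge along a subsequence whenever the iterates converge weakly. The stated advance of (S) is the removal of this assumption [14, Remark 3.1].

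However, **(S) is false in infinite dimensions**. Its proof infers from the boundedness of a sequence $\{d^j\}$ that the tails $\sum_{i\ge N}|d^j_i|^2$ are small uniformly in $j$, which fails for $d^j=\varphi_j$. We show that this gap cannot be repaired, and we determine when the conclusion does hold. Our results are:

- There is a functional on $\ell^2$ for which Assumption 1 holds and $\{u^n\}$ has no strongly convergent subsequence, even with $s^n=L$ (Theorem 4.1).
- Under Assumption 1, the conclusion of (S) holds if and only if $\{F'(u^n)\}$ has a strongly convergent subsequence (Theorem 3.1).
- Under Assumption 1, the conclusion holds if $F$ is a differentiable convex functional plus one with compact derivative. It also holds if $\Theta(u^n)<\inf\Theta+\alpha^2/L$ for some $n$ (Corollary 3.1).
- The other convergence theorem of [14], on the semismooth Newton method, holds under its original hypotheses with a quadratic rate. It follows from one Taylor estimate (Theorem 3.2).

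No result of [14] is used in the proofs. Section 2 collects elementary facts on Problem (1). Section 3 contains the positive results, and Section 4 the counterexample.

## 2 Stationary points and the penalty functional

As in [14], a point $u$ is *stationary* if $u=\mathbb P_{\beta\alpha}(u-\beta F'(u))$ for some $\beta>0$. In coordinates, this means

$$u_i\ge0,\qquad F'(u)_i+\alpha\ge0,\qquad u_i\,(F'(u)_i+\alpha)=0\qquad(i\in\Lambda),\tag{4}$$

so the choice of $\beta$ is irrelevant. Varying one coordinate shows that every local minimizer of $\Theta$ with finite value is stationary. The map $\mathbb P_\tau$ is nonexpansive, and for $\tau>0$ its values are nonnegative and finitely supported.

We put $\|u\|_1=\sum_i|u_i|$, so that $\|u\|\le\|u\|_1\le\Phi(u)$, and we write $t^\pm=\max(\pm t,0)$. The next lemma is Scheffé's argument [15].

**Lemma 2.1** *If $u^j\rightharpoonup u$ and $\sup_j\Phi(u^j)<\infty$, then $\Phi(u)<\infty$ and*

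$$\|u^j-u\|_1=\Phi(u^j)-\Phi(u)+o(1).$$

**Proof.** The coordinates converge, so $u\ge0$, and $\Phi(u)<\infty$ by Fatou's lemma. We have

$$\|u^j-u\|_1=\Phi(u^j)-\Phi(u)+2\sum_i(u_i-u_i^j)^+.$$

Since $(u_i-u_i^j)^+\le u_i$, the last sum tends to zero by dominated convergence. ∎

## 3 Convergence of the algorithms

### 3.1 Gradient-type method

Parts (a) and (b) of the following lemma are standard for proximal gradient methods, cf. [3, 12]. Part (c) is the estimate from which our criteria follow.

**Lemma 3.1** *Let Assumption 1 hold.*

*(a) The values $\Theta(u^n)$ are nonincreasing, the sequences $\{\Phi(u^n)\}_{n\ge1}$ and $\{u^n\}$ are bounded, and $\|u^{n+1}-u^n\|\to0$.*

*(b) Every strong cluster point of $\{u^n\}$ is stationary.*

*(c) If $u^{n_j}\rightharpoonup u$, then*

$$\alpha\|u^{n_j+1}-u\|_1\le-\langle F'(u^{n_j}),u^{n_j}-u\rangle+o(1).\tag{5}$$

**Proof.** Put $\xi^n=s^n(u^n-u^{n+1})-F'(u^n)$. By (2),

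$$\xi_i^n\le\alpha,\quad\text{with equality if }u_i^{n+1}>0.\tag{6}$$

Consequently,

$$\alpha\big(\Phi(u^{n+1})-\Phi(w)\big)\le\langle\xi^n,u^{n+1}-w\rangle\quad\text{whenever }\Phi(w)<\infty.\tag{7}$$

(a) Suppose that $\Phi(u^n)<\infty$, which is always true for $n\ge1$. Adding (3) to (7) with $w=u^n$ gives

$$\Theta(u^{n+1})\le\Theta(u^n)-\frac{s^n}2\|u^{n+1}-u^n\|^2.$$

As $\Theta$ is bounded from below and $s^n\ge\underline s$, the steps tend to zero. Moreover, $\alpha\|u^n\|\le\alpha\Phi(u^n)\le\Theta(u^1)-\inf F$ for $n\ge1$.

(b) If $u^{n_j}\to u$, then $u^{n_j+1}\to u$ and $\xi^{n_j}\to-F'(u)$. Passing to the limit in (6) gives (4).

(c) By (a), $u^{n_j+1}\rightharpoonup u$. Take $n=n_j$ and $w=u$ in (7). By Lemma 2.1, the left side is $\alpha\|u^{n_j+1}-u\|_1+o(1)$. The right side is $-\langle F'(u^{n_j}),u^{n_j}-u\rangle+o(1)$, because the steps tend to zero while $s^n$, $u^n$ and $F'(u^n)$ stay bounded. ∎

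**Theorem 3.1 (Criterion for strong convergence)** *Under Assumption 1, the following are equivalent.*

*(i) Some subsequence of $\{u^n\}$ converges strongly to a stationary point of $\Theta$.*

*(ii) Some subsequence of $\{F'(u^n)\}$ converges strongly.*

*(iii) There is a subsequence $u^{n_j}\rightharpoonup u$ with $\liminf_j\langle F'(u^{n_j}),u^{n_j}-u\rangle\ge0$.*

**Proof.** By continuity of $F'$, (i) implies (ii). Given (ii), pass to a further subsequence along which the bounded iterates converge weakly. The pairing in (iii) then tends to zero.

Given (iii), estimate (5) yields $u^{n_j+1}\to u$ strongly, and $u$ is stationary by Lemma 3.1(b). ∎

**Corollary 3.1** *Under Assumption 1, each of the following conditions implies (i).*

*(a) $F=F_1+F_2$, where both terms are Fréchet differentiable, $F_1$ is convex, and $F_2'$ maps bounded sets to relatively compact sets.*

*(b) $\Theta(u^n)<\inf\Theta+\alpha^2/L$ for some $n$.*

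**Proof.** Choose a subsequence $u^{n_j}\rightharpoonup u$.

(a) Convexity gives

$$\langle F_1'(u^{n_j}),u^{n_j}-u\rangle\ge\langle F_1'(u),u^{n_j}-u\rangle\to0,$$

and compactness gives $\langle F_2'(u^{n_j}),u^{n_j}-u\rangle\to0$. Thus (iii) holds.

(b) We may assume that $\|u^{n_j+1}-u\|_1\to\rho<\infty$. Since

$$-\langle F'(u^{n_j}),u^{n_j}-u\rangle\le L\|u^{n_j}-u\|^2+o(1)\le L\rho^2+o(1),$$

estimate (5) gives $\alpha\rho\le L\rho^2$. On the other hand, weak lower semicontinuity of $F$ and Lemma 2.1 give $\lim_n\Theta(u^n)\ge\Theta(u)+\alpha\rho$, so that $\rho<\alpha/L$. Hence $\rho=0$, and Lemma 3.1(b) applies. ∎

**Remark 3.1** Condition (a) holds when $\dim X<\infty$, and when $F(u)=\frac12\|Ku-y\|^2$ with $K$ bounded and linear. In particular, the failure of (S) does not affect the discrete phase retrieval subproblems in [14].

**Remark 3.2** Deducing norm convergence from convergence of the penalty is a familiar step in sparse regularization [8, 12]. Sign conditions such as (iii) come from the theory of pseudomonotone operators [4]. The sufficiency of (ii) is essentially the argument of [12], transferred to the penalty in (1).

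### 3.2 Semismooth Newton method

Fix $\beta>0$ and put

$$w(u)=u-\beta F'(u),\qquad D(u)=u-\mathbb P_{\beta\alpha}(w(u)),\qquad\mathbb A(u)=\{i:w(u)_i>\beta\alpha\}.$$

The Newton step [14, (18)] from $u$ to $\hat u$ solves $D'(u)(\hat u-u)=-D(u)$. Here $D'(u)=I-\Pi(I-\beta F''(u))$, and $\Pi$ is the coordinate projection onto $\mathbb A=\mathbb A(u)$. Written out, the step is

$$\hat u_i=0\quad(i\notin\mathbb A),\qquad[F'(u)+F''(u)(\hat u-u)]_i=-\alpha\quad(i\in\mathbb A).\tag{8}$$

We use the hypotheses of [14, Theorem 3.3].

**Assumption 2** *The point $u^*$ is stationary. Near $u^*$, the functional $F$ is twice Fréchet differentiable, and $F'$ and $F''$ are Lipschitz continuous. For each finite $\mathbb A\subset\Lambda$, the block $F''(u)_{\mathbb{AA}}$ has a uniformly bounded inverse on some ball around $u^*$.*

**Theorem 3.2** *Under Assumption 2, there are $r,C>0$ with the following property. If $\|u^0-u^*\|<r$, then the Newton iterates are well defined, satisfy $\|u^n-u^*\|<r$, and converge to $u^*$ with*

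$$\|u^{n+1}-u^*\|\le C\|u^n-u^*\|^2.$$

**Proof.** Let $w^*=w(u^*)$. Only finitely many coordinates of $w^*$ exceed $\beta\alpha/2$. Hence $\mathbb B=\{i:w_i^*\ge\beta\alpha\}$ is finite, and the coordinates different from $\beta\alpha$ are bounded away from $\beta\alpha$. For $u$ near $u^*$, it follows that

$$\{i:w_i^*>\beta\alpha\}\subset\mathbb A:=\mathbb A(u)\subset\mathbb B.$$

Since $u^*=\mathbb P_{\beta\alpha}(w^*)$, we have $u_i^*=0$ off $\mathbb A$ and $F'(u^*)_i=-\alpha$ on $\mathbb A$.

The set $\mathbb B$ has finitely many subsets, so $\|F''(u)_{\mathbb{AA}}^{-1}\|\le M$ near $u^*$ for a single constant $M$. Thus (8) has a unique solution, $\hat u-u^*$ is supported in $\mathbb A$, and

$$F''(u)_{\mathbb{AA}}(\hat u-u^*)_{\mathbb A}=[F'(u^*)-F'(u)-F''(u)(u^*-u)]_{\mathbb A}.$$

If $L_2>0$ is a Lipschitz constant of $F''$, the right side has norm at most $\frac12L_2\|u-u^*\|^2$. Take $C=ML_2/2$, and choose $r\le1/(2C)$ so small that the preceding statements hold for $\|u-u^*\|<r$. ∎

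**Remark 3.3** The proof uses that every nearby active set defines a smooth system solved by $u^*$. This idea is due to Kojima and Shindo [11] for piecewise smooth equations. For $\ell^1$ penalties, the method and the finiteness of the active sets go back to Griesse and Lorenz [9].

## 4 A counterexample

We take $\alpha=1$; other values are obtained by multiplying $F$ and $s^n$ by $\alpha$. Let $X=\ell^2$, with standard basis $e_1,e_2,\dots$, and set $u_i=0$ for $i\le0$. Define

$$\Gamma=\bigcup_{k\ge1}[e_k,e_{k+1}],\qquad d(u)=\operatorname{dist}(u,\Gamma),\qquad U=\{u\ge0:\ d(u)<1/64\},$$

where $[e_k,e_{k+1}]$ denotes a line segment.

We build an objective with a flat valley along $\Gamma$ and then tilt it slightly. The valley keeps the iterates in $U$, and the tilt removes all stationary points from $U$. Endless valleys are a classical obstruction to the convergence of descent methods, see [1]. Steering iterates along a curve that tends weakly to zero is the idea of Hundal's example [10], see also [2]. The examples in [2, 10] concern convex cone constraints, not the penalty $\Phi$.

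Choose a smooth function $b:\mathbb R\to[0,\frac14]$, supported in $[\frac34,\frac54]$, with $b(t)=\frac18-3(t-1)$ for $|t-1|\le\frac1{32}$. Put $h(t)=t^2+b(t)$. Then $t^2\le h(t)\le\frac32t^2$ for all $t$, and

$$h(t)=t^2\quad\big(t\le\tfrac34\big),\qquad h(t)+t=\tfrac{17}8+(t-1)^2\quad\big(|t-1|\le\tfrac1{32}\big).\tag{9}$$

Let $\kappa=\sup|h''|\ge2$ and $\lambda=\kappa+1$. For $\varepsilon>0$, define

$$F_0(u)=\sum_{i\in\mathbb Z}\Big[h(u_i+u_{i+1})-h(u_i)+\lambda u_iu_{i+2}+9\lambda^2(u_i^-)^2\Big],\tag{10}$$

$$F(u)=F_0(u)+\langle v,u\rangle,\qquad v_i=\varepsilon2^{-i}\quad(i\ge1).\tag{11}$$

We write $\Theta_0=F_0+\Phi$ and $\Theta=F+\Phi$. Each of the four terms in (10) is absolutely summable, so the series may be regrouped.

**Lemma 4.1** *$F$ satisfies part 1 of Assumption 1, with a constant $L$ independent of $\varepsilon$.*

**Proof.** Suppose that $f(0)=f'(0)=0$ and that $f'$ is Lipschitz. By Taylor's formula, $u\mapsto\sum_if(u_i)$ is Fréchet differentiable on $\ell^2$, with the Lipschitz gradient $(f'(u_i))_i$. The functional $F_0$ is a sum of such functionals, composed with bounded linear maps, and of a bounded quadratic form. So $F_0'$ is Lipschitz, and $F'=F_0'+v$ has the same Lipschitz constant $L$.

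Next, put $N(x,y)=2\lambda^2\big((x^-)^2+(y^-)^2\big)$. For $0\le c\le\lambda$,

$$cxy+\tfrac18(x^2+y^2)+N(x,y)\ge0.\tag{12}$$

This is clear if $xy\ge0$. If, say, $y<0<x$, it follows from $\frac18x^2+2\lambda^2y^2\ge\lambda|xy|$. Define

$$\begin{aligned}g_1(x,y)&=h(x+y)-\tfrac12h(x)-\tfrac12h(y)-\tfrac18(x^2+y^2)+N(x,y),\\ g_2(x,y)&=\lambda xy+\tfrac18(x^2+y^2)+N(x,y).\end{aligned}$$

The bounds on $h$ give $g_1\ge2xy+\frac18(x^2+y^2)+N$. Hence $g_1,g_2\ge0$ by (12). Regrouping (10), we obtain

$$F_0(u)=\sum_{i\in\mathbb Z}\big[g_1(u_i,u_{i+1})+g_2(u_i,u_{i+2})+(u_i^-)^2\big].$$

Every summand is nonnegative and weakly continuous. Thus $F_0$, as the supremum of the finite partial sums, is weakly lower semicontinuous, and so is $F$. Finally,

$$F(u)\ge\sum_{i\ge1}\big[(u_i^-)^2-v_iu_i^-\big]\ge-\tfrac14\|v\|^2.\qquad∎$$

For $u\in U$, choose $p\in\Gamma$ with $\|u-p\|<1/64$, and an index $k$ with $p_k\ge\frac12$. We call $k$ a *center* of $u$. The coordinates of $p$ sum to one and vanish outside $\{k-1,k,k+1\}$. Therefore

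$$|u_{k-1}+u_k+u_{k+1}-1|<\tfrac1{32},\qquad u_i+u_{i+1}<\tfrac34\quad(i\ne k-1,k).\tag{13}$$

In particular, $u_i<\frac34$ for $i\ne k$.

**Lemma 4.2** *We have $\Theta_0=\frac{17}8$ on $\Gamma$, and $\Theta_0(u)\ge\frac{17}8+\frac13d(u)^2$ for $u\in U$.*

**Proof.** For $p\in\Gamma$, the sum (10) reduces to $h(1)$. Hence $\Theta_0(p)=h(1)+1=\frac{17}8$.

Let $u\in U$ have center $k$, and put

$$(x,y,z)=(u_{k-1},u_k,u_{k+1}),\qquad m=x+y+z,\qquad R=\sum_{|i-k|\ge2}u_i\in[0,\infty].$$

The terms of (10) involving $h$ add up to

$$h(x+y)+h(y+z)-h(y)+\sum_{i>k}\big[h(u_i+u_{i+1})-h(u_i)\big]+\sum_{i<k}\big[h(u_{i-1}+u_i)-h(u_i)\big].$$

Both sums are nonnegative by (9) and (13). Moreover,

$$h(m)-h(x+y)-h(y+z)+h(y)=\int_0^x\!\!\int_0^zh''(y+\sigma+\tau)\,d\tau\,d\sigma\le\kappa xz.$$

The remaining terms of (10) contribute at least $\lambda xz$, and $\Phi(u)=m+R$. Using (9) and (13) again, we get

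$$\Theta_0(u)\ge\tfrac{17}8+(m-1)^2+xz+R.\tag{14}$$

If $x\le z$, comparison with $(1-z)e_k+ze_{k+1}\in\Gamma$ gives

$$d(u)^2\le x^2+(m-1-x)^2+R\le3x^2+2(m-1)^2+R\le3\big[(m-1)^2+xz+R\big].$$

If $x>z$, then $k\ge2$, and comparison with $xe_{k-1}+(1-x)e_k\in\Gamma$ gives the same final bound. The claim now follows from (14). ∎

**Lemma 4.3** *$\Theta$ has no stationary point in $U$.*

**Proof.** For $u\ge0$ and $i\ge1$, put $G_i=F'(u)_i+1$. Then

$$G_i=1+h'(u_{i-1}+u_i)+h'(u_i+u_{i+1})-h'(u_i)+\lambda(u_{i-2}+u_{i+2})+v_i.$$

If $u\in U$ has center $k$, then (9) and (13) give

$$G_i\ge1+2(u_{i-1}+u_i+u_{i+1})\ge1\qquad(|i-k|\ge2).\tag{15}$$

Suppose that $u\in U$ is stationary. By (4) and (15), its support lies in $\{k-1,k,k+1\}$, and by (13) it is nonempty. Let $j$ be the smallest index in the support. Then $u_{j-2}=u_{j-1}=u_{j+3}=0$, so

$$\begin{aligned}G_j-G_{j+1}&=\lambda u_{j+2}-\big[h'(u_{j+1}+u_{j+2})-h'(u_{j+1})\big]+v_j-v_{j+1}\\&\ge(\lambda-\kappa)u_{j+2}+v_j-v_{j+1}>0.\end{aligned}$$

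But (4) requires $G_j=0\le G_{j+1}$, a contradiction. ∎

**Theorem 4.1 (Failure of strong convergence)** *Let $L$ be as in Lemma 4.1, let $0<\underline s\le L\le\bar s$, and let $F$ be given by (11), with $\varepsilon>0$ so small that*

$$(1+L/\underline s)\sqrt{2\varepsilon}+\varepsilon/\underline s<1/64.\tag{16}$$

*Start the iteration (2) at $u^0=e_1$, with $\alpha=1$ and any $s^n\in[\underline s,\bar s]$ satisfying (3), for example $s^n=L$. Then Assumption 1 holds and $u^n\rightharpoonup0$, but no subsequence of $\{u^n\}$ converges strongly. In particular, (S) is false.*

**Proof.** Assumption 1 holds by Lemma 4.1. We first show that all iterates lie in $U$. Clearly $u^0\in U$. If $u^n\in U$, then Lemma 4.2, the inequality $\langle v,u^n\rangle\ge0$ and Lemma 3.1(a) give

$$\tfrac13d(u^n)^2\le\Theta(u^n)-\tfrac{17}8\le\Theta(e_1)-\tfrac{17}8=\tfrac\varepsilon2.$$

Hence $d(u^n)\le\sqrt{2\varepsilon}$.

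By Lemma 4.2, each $p\in\Gamma$ is a local minimizer of $\Theta_0$, so $p=\mathbb P_{1/s^n}(p-F_0'(p)/s^n)$. Since $\mathbb P_{1/s^n}$ is nonexpansive and $\|v\|\le\varepsilon$,

$$\|u^{n+1}-p\|\le(1+L/\underline s)\|u^n-p\|+\varepsilon/\underline s.$$

Taking the infimum over $p\in\Gamma$ and using (16), we find $u^{n+1}\in U$.

Thus all iterates lie in the closed set $\{u\ge0:d(u)\le\sqrt{2\varepsilon}\}\subset U$. A strong cluster point would lie in $U$, and it would be stationary by Lemma 3.1(b). By Lemma 4.3, there is no such point.

It remains to identify the weak limit. Let $k_n$ be a center of $u^n$. If $|i-k_n|\ge2$ and $u_i^{n+1}>0$, then (2) and (15) give $u_i^n-u_i^{n+1}\ge1/\bar s$. The steps tend to zero, so for large $n$ the support of $u^{n+1}$ lies in $\{k_n-1,k_n,k_n+1\}$.

If $k_n$ took some value infinitely often, a bounded subsequence would lie in a finite-dimensional space and would have a strong cluster point. Therefore $k_n\to\infty$, and the bounded sequence $\{u^n\}$ tends weakly to zero. ∎

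**Remark 4.1** Each coordinate of $F'(u)$ depends continuously on finitely many coordinates of $u$, and $F'$ is bounded on bounded sets. So $u^j\rightharpoonup u$ implies $F'(u^j)\rightharpoonup F'(u)$. Adding this continuity property to Assumption 1 does not rescue (S).

**Remark 4.2** Statement (S) also remains false if "strongly" is replaced by "weakly". Take a smooth nondecreasing function $\theta$ with $\theta(0)=0$ and $\theta=1$ on $[\frac14,\infty)$. With $F$ from Theorem 4.1, define on $\mathbb R\times\ell^2$

$$\tilde F(t,u)=F(u)+2(1-\sin t)+2(1+\sin t)\,\theta(\|u\|^2).$$

The added terms are nonnegative and weakly lower semicontinuous, and they have bounded second derivatives. So $\tilde F$ satisfies part 1 of Assumption 1 with some constant $\tilde L\ge L$.

Since $\|u\|>\frac12$ on $U$, we have $\tilde F=F+4$ near $\mathbb R\times U$. With $s^n=\tilde L$, the iterates starting at $(0,e_1)$ are therefore $(0,u^n)$, where $u^n$ is as in Theorem 4.1 with $\bar s=\tilde L$. They converge weakly to $(0,0)$. This point violates (4), because $\partial_t\tilde F(0,0)+1=-1$.

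## 5 Conclusion

The strong convergence theorem of [14] fails in $\ell^2$: the iterates can remain sparse while their supports move off to infinity. Under its hypotheses, its conclusion holds exactly when the gradients at the iterates have a strongly convergent subsequence. This criterion and the sufficient conditions of Corollary 3.1 follow from the single estimate (5). The local theorem for the semismooth Newton method is valid under its original hypotheses, and the rate is quadratic.
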